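# Block-diagonal preconditioning for optimal control with uncertain inputs, uniformly in the variance penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic Galerkin optimality systems for steady and unsteady diffusion problems with a random distributed control, in which a parameter $\alpha\ge0$ penalizes the variance of the state. The Schur complement approximation of Benner, Onwunta and Stoll is known to give eigenvalues in $[\frac1{2(1+\alpha)},1)$ when $\alpha$ is at most of the order of the mesh size. We construct an approximation that gives eigenvalues in $[\frac12,1+\varepsilon]$ for every $\alpha$, control cost, mesh size, time step and stochastic space. We assume a bounded, uniformly positive coefficient, lowest-order elements on quasi-uniform meshes, and exact inner solves. An application takes four forward-type solves and one sparse deterministic coarse solve. The set-up takes a number of solves polylogarithmic in $\alpha$. Without the coarse space, two solves give condition number at most $1+\sqrt{1+\alpha}$. In the steady case, no fixed number of solves with nonnegative shifts improves this order in the worst case.

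---

A control computed for a partial differential equation (PDE) with uncertain inputs should steer the state towards its target and also keep its fluctuations small. The second aim is commonly expressed by adding the variance of the state, with a weight $\alpha$, to the cost functional [15]. The stochastic Galerkin finite element method (SGFEM) then produces a very large saddle point system. Since $\alpha$ is a modeling choice, a preconditioner for this system should work for all of its values.

For deterministic problems, Pearson and Wathen [12] introduced a 'matching' approximation of the Schur complement $S$ that gives eigenvalues in $[\frac12,1]$; see [11] for the parabolic case. Benner, Onwunta and Stoll [1] adapted it to SGFEM. Their main result [1, Theorem 3] states that their approximation $S_1$ satisfies

$$\lambda(S_1^{-1}S)\subset\Big[\frac1{2(1+\alpha)},\,1\Big)\qquad\text{if}\quad \alpha<\frac{4\sqrt\kappa}{(\sqrt\kappa-1)^2},\tag{1}$$

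where $\kappa$ is the condition number of the mass-scaled stiffness matrix. An unsteady analogue is [1, Theorem 5]. Because $\kappa$ grows like $h^{-2}$, the hypothesis forces $\alpha=O(h)$, and it excludes $\alpha=1$ as soon as $\kappa\ge34$. The recent analysis of hierarchical preconditioners by Li, Onwunta and Sousedík still relies on this bound and its restriction [6, Theorem 4.6]. Nobile and Vanzan [9] treat a variance penalty in the different setting of deterministic controls and collocation, aiming at robustness in the control cost. Li, Onwunta and Wang [7] analyze mean-based preconditioners for a box-constrained problem without a variance term. We know of no $\alpha$-independent bound for a practicable approximation of the Schur complements in [1].

Here we remove both the restriction on $\alpha$ and the dependence on it. The following table compares the steady-state results in $d$ space dimensions, under the assumptions of Section 1.

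| Approximation | Range of $\alpha$ | Eigenvalue interval | Solves per application |
|---|---|---|---|
| $S_1$, from [1] | $O(h)$ | $[\frac1{2(1+\alpha)},1)$ | 2 |
| $S_2$, Corollary 1 | all | $[\frac12,\frac{1+\sqrt{1+\alpha}}2]$ | 2 |
| $S_3$, Theorem 2 | all | $[\frac12,1+\varepsilon]$ | 4, and one coarse solve |

The last row is our main result, and it needs no smoothness of the coefficient. Its coarse matrix is no larger than one deterministic stiffness matrix, has $O(\log^d(2+\alpha))$ entries per row, and is computed with $O(\log^d(2+\alpha))$ solves. If the relative fluctuation of the coefficient is Lipschitz in mean square, then $S_2$ is already uniform in $\alpha$.

Section 1 fixes the problem and its discretization. Section 2 treats the steady problem and Section 3 the parabolic one. In Section 4 we show that, for rough coefficients, a fixed number of nonnegatively shifted solves cannot replace the coarse correction. Section 5 concludes.

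## 1 Problem statement

Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded polyhedral domain and $(\Omega,\mathcal F,\mathbb P)$ a probability space. For $\alpha\ge0$ and $\beta>0$ we minimize

$$\mathcal J(y,u)=\tfrac12\|y-\bar y\|^2+\tfrac\alpha2\|y-\mathbb Ey\|^2+\tfrac\beta2\|u\|^2\tag{2}$$

subject to a diffusion equation with homogeneous Dirichlet conditions. Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the norm and inner product of $L^2(\Omega)\otimes L^2(\mathcal D)$. The diffusion coefficient is measurable and satisfies

$$0<a_{\min}\le a(\mathbf x,\omega)\le a_{\max}<\infty .\tag{3}$$

### 1.1 Discretization of the random fields

Let $Y\subset L^2(\Omega)$ have an orthonormal basis $\psi_0=1,\psi_1,\dots,\psi_{P-1}$, for instance a polynomial chaos basis. Normalizing the basis of [1] changes none of the preconditioned eigenvalues.

Let $V_h\subset H_0^1(\mathcal D)$ consist of linear elements on simplices or multilinear elements on boxes. The mesh is shape-regular and quasi-uniform, with maximal cell diameter $h$ and interior nodes $\mathbf x_1,\dots,\mathbf x_J$. We let $\phi_j$ be $h^{-d/2}$ times the Lagrange basis function at $\mathbf x_j$, and identify elements of $\mathcal V=Y\otimes V_h$ with their coefficient vectors. For $v=\sum_jv_j\phi_j$ with $v_j\in Y$, standard scaling gives on each cell $\Xi$

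$$\|v\|_\Xi^2\simeq\sum_{\mathbf x_j\in\Xi}\mathbb Ev_j^2,\qquad\|\nabla v\|_\Xi\lesssim h^{-1}\|v\|_\Xi .\tag{4}$$

The symbols $\simeq$ and $\lesssim$ hide constants that depend only on $d$ and the mesh regularity. In particular, $\|\cdot\|$ is uniformly equivalent to the Euclidean norm.

Let $M$ be the spatial mass matrix, and put

$$\mathcal M=I_P\otimes M,\qquad\mathcal M_\alpha=G_\alpha\otimes M,\qquad G_\alpha=\operatorname{diag}(1,1+\alpha,\dots,1+\alpha).$$

The stiffness matrix is defined by $w^T\mathcal Kv=\mathbb E\int_{\mathcal D}a\nabla v\cdot\nabla w$. A star denotes the adjoint with respect to $\langle v,w\rangle=w^T\mathcal Mv$, and $\preceq$ is the order of quadratic forms. The expectation $\Pi v=\mathbb Ev$ is an orthogonal projector in $\mathcal V$.

## 2 A control problem with steady diffusion

With the constraint $-\nabla\cdot(a\nabla y)=u$, the discrete optimality system has the matrix

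$$\mathcal A=\begin{bmatrix}\mathcal M_\alpha&0&-\mathcal K\\0&\beta\mathcal M&\mathcal M\\-\mathcal K&\mathcal M&0\end{bmatrix},$$

whose negative Schur complement is $S=\mathcal K\mathcal M_\alpha^{-1}\mathcal K+\beta^{-1}\mathcal M$. Put

$$k=\sqrt{1+\alpha},\qquad\gamma=k/\sqrt\beta,\qquad B=\gamma^{-1}\mathcal M^{-1}\mathcal K .$$

Since $\mathcal M_\alpha^{-1}\mathcal M=k^{-2}(I+\alpha\Pi)$, we have $S=\beta^{-1}\mathcal M\Sigma$, where

$$\Sigma=B(I+\alpha\Pi)B^*+I.\tag{5}$$

The approximation of [1] is $S_1=(\mathcal K+\gamma\mathcal M)\mathcal M_\alpha^{-1}(\mathcal K+\gamma\mathcal M)$. No sharper analysis can make it uniform in $\alpha$. Indeed, let $a$ be deterministic, let $P\ge2$, and let $b$ be an eigenvalue of $B$. Then $S_1^{-1}S$ has the eigenvalues

$$\frac{k^2b^2+1}{k^2(b+1)^2}\qquad\text{and}\qquad\frac{b^2+1}{(b+1)^2}\ge\frac12 .$$

If $\beta$ is chosen so that $b=k^{-2}$, the first equals $1/(2+\alpha)$. A different approximation is therefore needed.

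### 2.1 Preconditioning the Schur complement

We split $\Pi=\Pi_c+\Pi_f$ into two orthogonal projectors with orthogonal ranges, a coarse one and a fine one. We apply the matching strategy to the fine part and retain the coarse part exactly. Thus we set

$$\Gamma=I-(1-k^{-1})\Pi_f,\qquad Z=B+\Gamma,\qquad\hat\Sigma=Z\Gamma^{-2}Z^*+\alpha B\Pi_cB^*.\tag{6}$$

Note that $\Gamma^{-2}=I+\alpha\Pi_f$.

With Section 3 in mind, we assume for now only that $B$ is *accretive*, that is, $\langle Bv,v\rangle\ge0$ for all $v$. Write $R=(B+I)^{-1}$. Expanding $\|(B\pm I)v\|^2$ shows that

$$\|R\|,\ \|BR\|,\ \|(B-I)R\|\le1,\qquad4\langle Bv,v\rangle\le\|(B+I)v\|^2.\tag{7}$$

**Theorem 1.** *Let $B$ be accretive on a finite-dimensional real Hilbert space, let $\Pi=\Pi_c+\Pi_f$ be as above, and let $\alpha\ge0$. Then $\lambda(\hat\Sigma^{-1}\Sigma)\subset[\frac12,\Lambda]$, where one may take*

1. *$\Lambda=\frac12(1+\sqrt{1+\alpha})$ in all cases;*
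2. *$\Lambda=1+4\eta$, if $\|\Pi_fR\|\le\eta\le\frac14$;*
3. *$\Lambda=1+\rho^2+\rho\sqrt{1+\rho^2}$, if $\Pi_c=0$ and $\|(I-\Pi)Bv\|\le\rho\|\Pi Bv\|$ whenever $v=\Pi v$.*

*More precisely,*

$$\tfrac12\hat\Sigma\preceq\Sigma\preceq\Lambda Z\Gamma^{-2}Z^*+\alpha B\Pi_cB^*.\tag{8}$$

*Proof.* The operator $Z$ is invertible because $\langle Zv,v\rangle\ge\|v\|^2/k$. Let $A=B\Gamma^{-1}$ and

$$C=(A+I)^{-1}(A-I)=(A-I)(A+I)^{-1}=(B-\Gamma)Z^{-1}.$$

Then $\Sigma=AA^*+I+\alpha B\Pi_cB^*$, and

$$AA^*+I=\tfrac12(A+I)(A+I)^*+\tfrac12(A-I)(A-I)^*=\tfrac12Z\Gamma^{-1}(I+CC^*)\Gamma^{-1}Z^*.$$

Hence (8) holds whenever $\Lambda\ge\frac12(1+\|C\|^2)$. It implies the eigenvalue inclusion because $\Lambda\ge1$ in each case. It remains to bound $\|C\|$.

*Case 1.* The operator $B_1=\Gamma^{-1/2}B\Gamma^{-1/2}$ is accretive, and $C=\Gamma^{1/2}(B_1-I)(B_1+I)^{-1}\Gamma^{-1/2}$. By (7), $\|C\|^2\le k$.

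*Case 2.* Put $N=(I-\Gamma)R$. Then

$$Z=(I-N)(B+I),\qquad\|N\|\le\eta,\tag{9}$$

and $C=[(B-I)R+N](I-N)^{-1}$. Thus $\|C\|\le(1+\eta)/(1-\eta)$, and

$$\tfrac12(1+\|C\|^2)\le1+\frac{2\eta}{(1-\eta)^2}\le1+4\eta .$$

*Case 3.* Let $f=Zx$. Subscripts $0$ and $1$ denote components in the range and the kernel of $\Pi$. Let $x'=\Pi x'$ solve $\Pi Bx'+x'/k=f_0$. Accretivity gives $\|\Pi Bx'\|\le\|f_0\|$, so $g=(I-\Pi)Bx'$ satisfies $\|g\|\le\rho\|f_0\|$.

We have $Z(x-x')=f_1-g$. Testing with $x-x'$ yields $\langle f_1-g,x_1\rangle\ge\|x_1\|^2$, which is equivalent to $\|f_1-g-2x_1\|\le\|f_1-g\|$. Therefore

$$\|f_1-2x_1\|\le\|f_1\|+2\rho\|f_0\|.$$

Now $\Gamma=k^{-1}I+(1-k^{-1})(I-\Pi)$ and $(Bx)_1=f_1-x_1$, so

$$\begin{aligned}\|Cf\|^2&=\|f\|^2-4\langle Bx,\Gamma x\rangle\\&\le\|f\|^2+(1-k^{-1})\big(\|f_1-2x_1\|^2-\|f_1\|^2\big)\\&\le\|f_0\|^2+\big(\|f_1\|+2\rho\|f_0\|\big)^2.\end{aligned}$$

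Thus $\|C\|$ is at most the norm of $\left[\begin{smallmatrix}1&0\\2\rho&1\end{smallmatrix}\right]$, which is $\rho+\sqrt{1+\rho^2}$. $\square$

The lower bound $\frac12$ is a known general property of matching [10, 13], and Cayley transforms such as $C$ were used for active-set problems in [14]. Our concern is the dependence of the upper bound on $\alpha$.

The choice $\Pi_c=0$ gives

$$S_2=\beta^{-1}\mathcal M\hat\Sigma=\big(\mathcal K+\beta^{-1/2}G_\alpha^{1/2}\otimes M\big)\mathcal M_\alpha^{-1}\big(\mathcal K+\beta^{-1/2}G_\alpha^{1/2}\otimes M\big).$$

This differs from $S_1$ only in the shift of the mean block. Let $\bar a=\mathbb Ea$ and $\theta=a/\bar a-1$, and let $c_P$ be the Poincaré constant of $\mathcal D$.

**Corollary 1.** *For all $\alpha\ge0$ and $\beta>0$, we have $\lambda(S_2^{-1}S)\subset[\frac12,\frac12(1+\sqrt{1+\alpha})]$. If moreover*

$$\mathbb E\,\theta(\mathbf x)^2\le\sigma^2,\qquad\mathbb E|\theta(\mathbf x)-\theta(\mathbf x')|^2\le L^2|\mathbf x-\mathbf x'|^2\qquad(\mathbf x,\mathbf x'\in\mathcal D),\tag{10}$$

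*then $\lambda(S_2^{-1}S)\subset[\frac12,1+\rho^2+\rho\sqrt{1+\rho^2}]$ with $\rho\lesssim\sigma+Lc_P\sqrt{a_{\max}/a_{\min}}$. This bound is independent of $\alpha$, $\beta$, $h$ and $Y$.*

*Proof.* The first claim is case 1 of Theorem 1. For the second we verify case 3. Let $v\in V_h$ and $q=\gamma\Pi Bv$, so that $\langle q,z\rangle=\int\bar a\nabla v\cdot\nabla z$ for $z\in V_h$. Taking $z=v$ gives $\|\bar a\nabla v\|\le c_P\sqrt{a_{\max}/a_{\min}}\,\|q\|$.

Let $w=\sum_jw_j\phi_j$ have mean zero. Write $\mathbb E[\theta\nabla w]=\nabla z+\mathbf r$, where

$$z=\sum_j\mathbb E[\theta(\mathbf x_j)w_j]\,\phi_j,\qquad\mathbf r(\mathbf x)=\sum_j\mathbb E[(\theta(\mathbf x)-\theta(\mathbf x_j))w_j]\,\nabla\phi_j(\mathbf x).$$

On the support of $\phi_j$ we have $|\mathbf x-\mathbf x_j|\le h$. The Cauchy–Schwarz inequality in $\Omega$, together with (4) and (10), gives $\|z\|\lesssim\sigma\|w\|$ and $\|\mathbf r\|\lesssim L\|w\|$. Hence

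$$\gamma\langle Bv,w\rangle=\langle q,z\rangle+\int\bar a\nabla v\cdot\mathbf r\lesssim\big(\sigma+Lc_P\sqrt{a_{\max}/a_{\min}}\big)\|q\|\,\|w\|.$$

Taking the supremum over $w$ finishes the proof. $\square$

A related comparison of $\mathcal K$ with its mean part appears in [7, Section 5]. Condition (10) holds for the truncated Karhunen–Loève expansions used in [1], with $L$ depending on the truncation. We next obtain a uniform bound without (10).

### 2.2 Computing a sparse coarse correction

Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/4$. In the rest of Section 2 and in Section 3, the generic constant $c$ and the constants in $O(\cdot)$ depend only on $\varepsilon$, $a_{\max}/a_{\min}$, $d$ and the mesh regularity, unless stated otherwise.

Partition $\mathbb R^d$ into cubes $Q_\nu=H(\nu+[0,1)^d)$, $\nu\in\mathbb Z^d$. For each of the $n_c\le J$ cubes that contain a node, form the deterministic function $\sum_{\mathbf x_j\in Q_\nu}\phi_j$. Let the columns of $U$ be the coefficient vectors of these functions, scaled so that $U^TU=I$. With the Euclidean inner product on $\mathbb R^{n_c}$, set

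$$M_c=U^*U=U^T\mathcal MU,\qquad\Pi_c=UM_c^{-1}U^*,\qquad\Pi_f=\Pi-\Pi_c .$$

By (4), the eigenvalues of $M_c$ are $\simeq1$. Choose $h_*\simeq h$ so that a cube of side $h_*$ contains at most one node.

**Lemma 1.** *There is $c_1\simeq1$ such that $H=\max\{h_*,\ \eta c_1^{-1}\sqrt{a_{\min}/\gamma}\}$ gives*

$$\|\Pi_fv\|^2\le\eta^2\langle Bv,v\rangle\qquad(v\in\mathcal V).\tag{11}$$

*In particular, $\|\Pi_fR\|\le\eta/2$.*

*Proof.* If $H=h_*$, then $\Pi_f=0$. Otherwise it suffices to prove $\|\Pi_fv\|\le c_1H\|\nabla v\|$ for all $H\ge h_*$. Since $\Pi_f=\Pi_f\Pi$ and $\|\nabla\Pi v\|\le\|\nabla v\|$, we may assume $v\in V_h$.

Extend $v$ by zero. Let $m_\nu$ be its average over the cube $Q_\nu^+$ of side $H+2h$ concentric with $Q_\nu$. Compare $v$ with the coarse function whose nodal values in $Q_\nu$ equal $m_\nu$. Norm equivalence on cells and the Poincaré inequality on cubes give

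$$\|\Pi_fv\|^2\lesssim h^d\sum_\nu\sum_{\mathbf x_j\in Q_\nu}|v(\mathbf x_j)-m_\nu|^2\lesssim\sum_\nu\|v-m_\nu\|^2_{L^2(Q_\nu^+)}\lesssim H^2\|\nabla v\|^2,$$

because the $Q_\nu^+$ have bounded overlap. The last assertion follows from (7). $\square$

We keep this value of $H$. It satisfies $h\le cH$ and $a_{\max}/\gamma\le cH^2$. Define

$$F=U-\Gamma Z^{-1}U,\qquad X=F^*F .$$

Since $\Gamma U=U$, we have $Z\Gamma^{-1}F=BU$, and so

$$\hat\Sigma=Z\Gamma^{-1}\big(I+\alpha FM_c^{-1}F^*\big)\Gamma^{-1}Z^*.$$

The Woodbury identity reduces the middle factor to the matrix $M_c+\alpha X$; a reduced system of deterministic size is also used in [9]. This matrix is dense, however, and forming it would take $2n_c$ solves. The next lemma allows us to avoid that. Its proof uses the exponential weights of Combes and Thomas [3]. Localization on a coefficient-independent coarse grid is familiar from numerical homogenization [8].

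**Lemma 2.** *The entries of $X$ satisfy $|X_{\nu\nu'}|\le c\exp(-|\nu-\nu'|_\infty/c)$.*

*Proof.* Fix a coordinate direction $i$. Assign the position $p=(\mathbf x_j)_i/H$ to every unknown at the node $\mathbf x_j$, and the position $p=\nu_i$ to the coarse index $\nu$. On either index set let $T_\mu=\operatorname{diag}(e^{\mu p})$, and write $A_\mu=T_\mu AT_{-\mu}$. Call a matrix $A$ *local* if

$$\|A\|\le c\qquad\text{and}\qquad\|A_\mu-A\|\le c|\mu|\quad\text{for }|\mu|\le1/c .$$

By (4), it does not matter which of our two norms is used here. Sums, products and transposes of local matrices are local. By a Neumann series, so is the inverse of a local matrix $A$ with $\|A^{-1}\|\le c$. We use these rules a fixed number of times.

The matrix $M$ has boundedly many bounded entries per row, and it couples only nodes within distance $h$. Hence

$$\|\mathcal M_\mu-\mathcal M\|\le c|\mu|h/H.\tag{12}$$

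The projector $\Pi$ commutes with $T_\mu$. Each row of $U$ has at most one nonzero entry, whose row and column positions differ by at most one. Thus $\mathcal M$, $\Pi$ and $U$ are local, and hence so are $M_c^{-1}$, $\Pi_c$ and $\Gamma$.

To treat $R$, let $\mathcal Z=\mathcal M(B+I)=\gamma^{-1}\mathcal K+\mathcal M$ and $|v|_1^2=v^T\mathcal Zv$. We claim that, for $|\mu|\le1/c$,

$$\langle(B+I)v,v\rangle\ge|v|_1^2\ge\|v\|^2,\qquad|\langle(B_\mu-B)v,w\rangle|\le c|\mu|\,|v|_1|w|_1.\tag{13}$$

The first part is immediate. For the second, note that (4) and the choice of $H$ give

$$|v|_{1,\Xi}\le c(H/h)\|v\|_\Xi\tag{14}$$

on each cell. Let $p_\Xi$ be the position of a point of $\Xi$. On $\Xi$ we can write

$$T_{-\mu}v=e^{-\mu p_\Xi}(v+v'),\qquad T_\mu w=e^{\mu p_\Xi}(w+w').$$

By (4), $\|v'\|_\Xi\le c|\mu|(h/H)\|v\|_\Xi$, so $|v'|_{1,\Xi}\le c|\mu||v|_{1,\Xi}$ by (14). The same holds for $w'$. The two exponentials cancel in the bilinear form, and summation over the cells gives

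$$|w^T(\mathcal Z_\mu-\mathcal Z)v|\le c|\mu|\,|v|_1|w|_1 .$$

Finally, $\langle(B_\mu+I)v,w\rangle=\tilde w^T\mathcal Z_\mu v$ with $\tilde w=\mathcal M_\mu^{-T}\mathcal Mw$. By (12) and (14), $|\tilde w-w|_1\le c|\mu||w|_1$. This proves (13).

For small $|\mu|$, (13) gives $\langle(B_\mu+I)v,v\rangle\ge\frac12|v|_1^2$, and hence $|R_\mu f|_1\le2\|f\|$. The difference $e=(R_\mu-R)f$ satisfies $(B+I)e=-(B_\mu-B)R_\mu f$. Testing with $e$ yields $\|e\|\le|e|_1\le c|\mu|\|f\|$. So $R$ is local.

By (9), $Z^{-1}=R(I-N)^{-1}$ is local, and therefore so are $F$ and $X=F^T\mathcal MF$. In particular, $e^{\mu(\nu_i-\nu_i')}|X_{\nu\nu'}|\le c$ for $\mu=\pm1/c$. Choosing the direction $i$ and the sign appropriately proves the lemma. $\square$

We now recover $X$ approximately by probing, a standard technique for matrices with decaying entries [5, 16].

**Algorithm 1** (coarse matrix with bandwidth $r$)

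1. Group the coarse indices into classes modulo $2r+1$ in each coordinate. Let $\mathbf 1_{[\nu]}$ be the indicator vector of the class of $\nu$.
2. For each class, compute $X\mathbf 1_{[\nu]}=F^*(F\mathbf 1_{[\nu]})$.
3. Set $X'_{\nu\nu'}=(X\mathbf 1_{[\nu']})_\nu$ if $|\nu-\nu'|_\infty\le r$, and $X'_{\nu\nu'}=0$ otherwise.
4. Return $W=(1+\frac\varepsilon2)M_c+\frac\alpha2(X'+X'^T)$.

Our approximation is $S_3=\beta^{-1}\mathcal M\tilde\Sigma$, where

$$\tilde\Sigma^{-1}=(Z^*)^{-1}\,\Gamma\,\big(I-\alpha FW^{-1}F^*\big)\,\Gamma Z^{-1}.\tag{15}$$

The following is the main result of the paper.

**Theorem 2.** *Under the assumptions of Section 1, let $\varepsilon\in(0,1]$ and take $r=\lceil c\log(2+\alpha)\rceil$ with $c$ sufficiently large. Then $W$ and $S_3$ are symmetric positive definite, and*

$$\lambda(S_3^{-1}S)\subset\big[\tfrac12,\,1+\varepsilon\big]\qquad\text{for all }\alpha\ge0,\ \beta>0,\ h\text{ and }Y.$$

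*The matrix $W$ has order $n_c\le J$ and $O(\log^d(2+\alpha))$ nonzero entries per row. It is computed with $O(\log^d(2+\alpha))$ solves with $Z$.*

*Proof.* By Lemma 2,

$$t_r:=\max_\nu\sum_{|\nu''-\nu|_\infty>r}|X_{\nu\nu''}|\le ce^{-r/c}.$$

If $|\nu-\nu'|_\infty\le r$, every other member of the class of $\nu'$ has distance greater than $r$ from $\nu$. Hence $|X'_{\nu\nu'}-X_{\nu\nu'}|\le t_r$. Since $X$ is symmetric, all absolute row and column sums of $X'-X$ are at most $((2r+1)^d+1)t_r$. The same bound then holds for its spectral norm. Our choice of $r$ therefore ensures

$$\alpha\|X'-X\|\le\tfrac\varepsilon2\lambda_{\min}(M_c).$$

Consequently, $\tilde M_c=W-\alpha X$ satisfies $M_c\preceq\tilde M_c\preceq(1+\varepsilon)M_c$. In particular, $W$ is positive definite.

By the Woodbury identity, the middle factor in (15) is the inverse of $I+\alpha F\tilde M_c^{-1}F^*$. Thus

$$\tilde\Sigma=Z\Gamma^{-2}Z^*+\alpha BU\tilde M_c^{-1}U^*B^*,\qquad\frac{\Pi_c}{1+\varepsilon}\preceq U\tilde M_c^{-1}U^*\preceq\Pi_c .$$

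By Lemma 1, inequality (8) holds with $\Lambda=1+\varepsilon$. It follows that

$$\tfrac12\tilde\Sigma\preceq\tfrac12\hat\Sigma\preceq\Sigma\preceq(1+\varepsilon)Z\Gamma^{-2}Z^*+\alpha B\Pi_cB^*\preceq(1+\varepsilon)\tilde\Sigma .$$

There are at most $(2r+1)^d$ classes, and each needs two solves. Finally, $X'$ has at most $(2r+1)^d$ entries per row, and $M_c$ has $O(1)$ because $h\le cH$. $\square$

As in [1, Theorem 4], the bound passes to the whole optimality system.

**Corollary 2.** *Let $\mathcal P=\operatorname{blkdiag}(\mathcal M_\alpha,\beta\mathcal M,S_3)$. Under the assumptions of Theorem 2,*

$$\lambda(\mathcal P^{-1}\mathcal A)\subset\Big[\tfrac{1-\sqrt{5+4\varepsilon}}2,\tfrac{1-\sqrt3}2\Big]\cup\{1\}\cup\Big[\tfrac{1+\sqrt3}2,\tfrac{1+\sqrt{5+4\varepsilon}}2\Big].$$

*After $2j+1$ steps of preconditioned MINRES, the relative residual in the $\mathcal P^{-1}$-norm is at most $4\cdot3^{-j}$.*

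*Proof.* Eliminating the first two block rows shows that each eigenvalue $t\ne1$ satisfies $t^2-t\in\lambda(S_3^{-1}S)$; cf. [4, Lemma 2.1]. This gives the inclusion. For the second claim use the residual polynomial $(1-t)p_j(t^2-t)$, where $p_j$ is the Chebyshev polynomial for $[\frac12,2]$ with $p_j(0)=1$. On the spectrum, $|1-t|\le2$ and $|p_j(t^2-t)|\le2\cdot3^{-j}$. $\square$

Apart from a fixed number of products and solves with mass matrices, the dominant operations are as follows.

- **Set-up:** at most $2(2r+1)^d$ solves with $Z$.
- **Each application of $S_3^{-1}$:** 4 solves with $Z$ and 1 solve with $W$.

A solve with $Z$ is of the same kind as the solves in $S_1$. Indeed, (11) gives

$$\tfrac{15}{16}(\mathcal K+\gamma\mathcal M)\preceq\gamma\mathcal MZ\preceq\mathcal K+\gamma\mathcal M,\tag{16}$$

so any symmetric positive definite preconditioner for $\mathcal K+\gamma\mathcal M$ serves here too. Moreover, $n_c\le(2+\operatorname{diam}(\mathcal D)/H)^d$. For fixed $\alpha$ and $\beta$, the coarse dimension thus stays bounded under refinement of $V_h$ and $Y$.

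**Remark 1.** Once $W$ is available, the four solves may be inexact. Replace $Z^{-1}$ by $(I+E)Z^{-1}$ throughout (15), including in $F$ and in the adjoints, where $\|E\|\le\delta\le k^{-4}$. The middle factor has spectrum in $[1/(ck^2),1]$ and changes by at most $ck^2\delta$. The factor $\Gamma Z^{-1}$ is multiplied by $I+\Gamma E\Gamma^{-1}$, and $\|\Gamma E\Gamma^{-1}\|\le k\delta$. Hence the quadratic form of (15) changes by a relative amount of at most $ck^4\delta$.

Let $K_0$ be the stiffness matrix of $\bar a$. By (3) and (16), Chebyshev iteration for $\gamma\mathcal MZ$ with the mean-based preconditioner $I_P\otimes(K_0+\gamma M)$ converges at a uniform rate in the energy norm. On a fixed domain, $Z$ has condition number $O(h^{-2})$. There, $O(\log((2+\alpha)/h))$ steps per solve keep the relative change below any fixed tolerance.

## 3 A control problem with unsteady diffusion

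We now integrate (2) over time and impose $\partial_ty-\nabla\cdot(a\nabla y)=u$ with a given initial state. Following [1], we use $n_t\ge2$ implicit Euler steps of length $\tau$ and the quadrature weights $D=\operatorname{diag}(\frac12,1,\dots,1,\frac12)$. Let $J_0$ be the bidiagonal matrix with $1$ on the diagonal and $-1$ below it, and put

$$\mathcal K_t=J_0\otimes\mathcal M+\tau I\otimes\mathcal K,\qquad\mathcal N=I\otimes\mathcal M,\qquad\mathcal W=D\otimes\mathcal M .$$

The negative Schur complement of the optimality system is

$$S_t=\frac1\tau\mathcal K_t(D\otimes\mathcal M_\alpha)^{-1}\mathcal K_t^T+\frac\tau\beta\mathcal N\mathcal W^{-1}\mathcal N .$$

### 3.1 Rewriting the unsteady Schur complement

Equip $\mathcal V^{n_t}$ with the inner product $\langle v,w\rangle=w^T\mathcal Wv$. Operators on $\mathcal V$ act on each time level separately. Let $\partial=\tau^{-1}J_0\otimes I$ and $B_t=\gamma^{-1}\partial+B$. Then $\mathcal K_t=\tau\gamma\mathcal NB_t$, and hence

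$$S_t=\frac\tau\beta\,\mathcal N\,\Sigma_t\,\mathcal W^{-1}\mathcal N,\qquad\Sigma_t=B_t(I+\alpha\Pi)B_t^*+I.\tag{17}$$

Substituting a self-adjoint positive definite approximation for $\Sigma_t$ in (17) gives a symmetric positive definite approximation of $S_t$, with the same preconditioned eigenvalues.

For $x\in\mathbb R^{n_t}$,

$$x^TDJ_0x=\tfrac12\sum_{i=2}^{n_t-1}(x_i-x_{i-1})^2+\tfrac12\big(x_{n_t-1}^2-x_{n_t-1}x_{n_t}+x_{n_t}^2\big)\ge0 .$$

By diagonalization, $\langle\partial v,Av\rangle\ge0$ for every self-adjoint $A\succeq0$ on $\mathcal V$. The choices $A=I$, $B$ and $\Pi B\Pi$ give, respectively,

$$\langle B_tv,v\rangle\ge\langle Bv,v\rangle,\qquad\|B_tv\|\ge\gamma^{-1}\|\partial v\|,\qquad\|\Pi B_t\Pi v\|\ge\|\Pi B\Pi v\|.\tag{18}$$

In particular, $B_t$ is accretive.

### 3.2 Preconditioning the unsteady Schur complement

Let $S_{t,2}$ be obtained from (6) and (17), with $B_t$ in place of $B$ and with no coarse space.

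For the coarse correction, group the time levels into consecutive slabs of

$$m_t=1+\lfloor\eta/(3\gamma\tau)\rfloor$$

levels, the last slab possibly being shorter. Let the columns of $V$ be the normalized indicator vectors of the slabs. We carry out the construction of Section 2.2 with $B_t$, $\mathcal W$ and $V\otimes U$ in place of $B$, $\mathcal M$ and $U$. The coarse indices now lie in $\mathbb Z^{d+1}$. This defines $Z_t$, $W_t$ and, through (15) and (17), an approximation $S_{t,3}$.

**Theorem 3.** *Under the assumptions of Section 1, let $\varepsilon\in(0,1]$ and take $r=\lceil c\log(2+\alpha)\rceil$ with $c$ sufficiently large. Then*

$$\lambda(S_{t,3}^{-1}S_t)\subset\big[\tfrac12,\,1+\varepsilon\big]\qquad\text{for all }\alpha\ge0,\ \beta>0,\ \tau>0,\ n_t\ge2,\ h\text{ and }Y.$$

*The matrix $W_t$ has order $n_c\lceil n_t/m_t\rceil$ and $O(\log^{d+1}(2+\alpha))$ entries per row. It is computed with $O(\log^{d+1}(2+\alpha))$ solves with $Z_t$ or $Z_t^*$. Moreover, both assertions of Corollary 1 hold for $S_{t,2}^{-1}S_t$.*

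*Proof.* We have $(I-\Pi)B_t\Pi=(I-\Pi)B\Pi$. By (18), case 3 of Theorem 1 therefore holds for $B_t$ with the same $\rho$ as for $B$. Together with case 1, this proves the assertions about $S_{t,2}$.

Let $\Theta$ be the orthogonal projector onto sequences that are constant on each slab. In terms of the spatial projectors of Section 2.2, the new fine projector is

$$\Pi-\Theta\Pi_c=\Pi_f+\Pi_c(I-\Theta).$$

By (11), (18) and (7), $\|\Pi_fv\|\le\frac\eta2\|(B_t+I)v\|$. Next, compare $v$ on each slab with its first value there. Since the entries of $D$ lie in $[\frac12,1]$, this gives

$$\|(I-\Theta)v\|\le\sqrt2\,(m_t-1)\tau\|\partial v\|\le\frac\eta{2\gamma}\|\partial v\|\le\frac\eta2\|(B_t+I)v\|,$$

where the last step uses (18) and (7). Hence case 2 of Theorem 1 applies.

It remains to prove Lemma 2 in $d+1$ directions. In the time direction, give level $i$ the position $(i-1)/m_t$, and number the slabs from zero. In every direction, $\mathcal W$, $\Pi$ and $V\otimes U$ are local, for the same reasons as before.

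Keep the definition $|v|_1^2=\langle(B+I)v,v\rangle$. The first part of (13) holds for $B_t$ by (18). Spatial weights commute with $\partial$, so for them the second part follows from the steady case by summing over the time levels. Temporal weights commute with $B$, and

$$\gamma^{-1}\|\partial_\mu-\partial\|\le\frac{\sqrt2\,|e^{\mu/m_t}-1|}{\gamma\tau}\le c|\mu|,$$

because $m_t\gamma\tau\ge\eta/3$. Thus (13) holds for $B_t$ in all directions.

The rest of the proof of Lemma 2 uses only (9), (13) and the locality rules. Neither it nor the proof of Theorem 2 uses self-adjointness of $B$. Both therefore apply with $d+1$ in place of $d$. $\square$

**Remark 2.** Corollary 2 holds with the same proof for the preconditioner $\operatorname{blkdiag}(\tau D\otimes\mathcal M_\alpha,\ \tau\beta\mathcal W,\ S_{t,3})$. The block bidiagonal factor used in [1] is $\mathcal K_t+\tau\gamma\mathcal N=\tau\gamma\mathcal N(B_t+I)$. Our $Z_t$ also couples the levels within a slab. By (9), however, Richardson iteration for $Z_t$ preconditioned with $B_t+I$ reduces the residual by a factor of at least four per step.

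## 4 A worst-case example

We return to the steady problem and ask whether a few more shifted solves could replace the coarse space. Let $\bar B$ be the operator $B$ formed with the mean coefficient. Call a linear operator an *$m$-step operator* if its action is computed by a fixed sequence of linear combinations and applications of $\Pi$, together with at most $m$ applications of operators of the form

$$B,\quad\bar B,\quad(B+\Delta)^{-1},\quad(\bar B+\Delta)^{-1},\qquad\Delta=s\Pi+s'(I-\Pi),\quad s,s'\ge0 .$$

All scalars may depend on the problem in any way, and the shifts may change from step to step. The operators $S_1^{-1}\mathcal M$ and $S_2^{-1}\mathcal M$ are $2$-step operators, as are their mean-based versions with exact spatial solves.

We need a Bernstein inequality for rational functions. Write $\|g\|_\infty=\max_{[-1,1]}|g|$.

**Proposition 1.** *[2] Let $g(z)=p(z)/\prod_{i=1}^\ell(z-t_i)$, where $p$ is a real polynomial of degree at most $\ell$ and the $t_i\in\mathbb R\setminus[-1,1]$ are distinct. Then*

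$$\sqrt{1-z^2}\,|g'(z)|\le\|g\|_\infty\sum_{i=1}^\ell\frac{\sqrt{t_i^2-1}}{|t_i-z|},\qquad-1\le z\le1 .$$

Let $\mathcal R_\ell$ consist of the real quotients $p/q$ with $\deg p,\deg q\le\ell$ for which all zeros of $q$ are real and of modulus at least $2$. Passing to limits to allow repeated or infinite poles, we obtain $\sqrt{1-z^2}\,|g'(z)|\le\sqrt3\,\ell\|g\|_\infty$ on $\mathcal R_\ell$. With $z_l=\cos(\pi l/(6\ell))$, $0\le l\le6\ell$, this implies

$$\|g\|_\infty\le2\max_l|g(z_l)|\quad\text{if }g\in\mathcal R_\ell,\qquad\|g\|_\infty\le2\ell\|zg\|_\infty\quad\text{if }zg\in\mathcal R_\ell\text{ vanishes at }0.\tag{19}$$

For the first inequality, apply the mean value theorem to $g(\cos t)$ and note that $\sqrt3\pi/12<\frac12$. The second is immediate for $|z|\ge\frac12$, and follows from the mean value theorem for $zg$ when $|z|\le\frac12$.

**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property. For every $\alpha\ge0$ and $m\ge1$, there is a steady problem on a polygon, with a uniform bilinear mesh, $\beta=1$, $P=2$ and $\frac12\le a\le\frac32$, for which every self-adjoint positive definite $m$-step operator $\mathcal X$ satisfies*

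$$\frac{\lambda_{\max}(\mathcal X\Sigma)}{\lambda_{\min}(\mathcal X\Sigma)}\ge c_*\frac{\sqrt{1+\alpha}}{m^2}.$$

*Proof.* All constants in this proof are absolute, and $h$ denotes the side of a cell. Since $\beta=1$, we have $\gamma=k$. Take $1/h=2\lceil n_0\sqrt k\rceil$ with a large constant $n_0$, so that $h^{-2}\simeq k$.

Let $\xi$ be uniform on $[-1,1]$ and $Y=\operatorname{span}\{1,\xi\}$. On the unit square consider the coefficients

$$a_z=1+\tfrac12z\,\xi\,b(x_1),\qquad b(x_1)=\cos\frac{\pi x_1}{2h},\qquad-1\le z\le1 .$$

They give operators $B(z)=\bar B+zB'$ and $\Sigma(z)$, where $\pm B'\preceq\frac12\bar B$ and $\|\bar B\|\lesssim1$.

*A test vector.* Let $\varphi$ interpolate $\Phi=\sin\pi x_1\sin\pi x_2$. It is the lowest discrete eigenfunction of the Laplacian, so $\|\varphi\|\le1$ and $\|\bar B\varphi\|\lesssim1/k$. The cell averages of $b$ are $2/\pi$ times the periodic pattern $+,-,-,+$. On the support of $\phi_j$ we have $\nabla\varphi=\nabla\Phi(\mathbf x_j)+O(h)$. Hence, if the first coordinate of $\mathbf x_j$ is an odd multiple of $h$,

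$$\int b\,\nabla\varphi\cdot\nabla\phi_j=\pm\tfrac4\pi\,\partial_1\Phi(\mathbf x_j)+O(h).$$

On $[\frac18,\frac14]\times[\frac14,\frac34]$ we have $\partial_1\Phi\ge\pi/2$, and this rectangle contains $\simeq h^{-2}$ such nodes. By (4), $\|B'\varphi\|\gtrsim1/(kh)$.

Put $v=B'\varphi/\|B'\varphi\|$, which has mean zero. On the kernel of $\Pi$ we have $\Sigma(0)=\bar B^2+I$. Moreover, (5) gives

$$\langle\Sigma(z)^{-1}v,v\rangle=\min_y\big\{\|v-B(z)y\|^2+\langle(I+\alpha\Pi)^{-1}y,y\rangle\big\}.$$

Taking $y=\varphi/(z\|B'\varphi\|)$ for $z\neq0$, we conclude that

$$\langle\Sigma(0)^{-1}v,v\rangle\gtrsim1,\qquad z^2\langle\Sigma(z)^{-1}v,v\rangle\lesssim h^2\simeq1/k.\tag{20}$$

*Rational dependence on $z$.* Extend finite element functions oddly and $2$-periodically in both variables. Since $b$ is even and $2$-periodic, the Dirichlet operators are restrictions of periodic ones. These commute with translation by $4h$ in $x_1$ and by $h$ in $x_2$. The joint eigenspaces of the two translations have spatial dimension four, and $\varphi$ lies in a sum of at most four of them. Thus $v$ belongs to a subspace of dimension at most $32$ that is invariant under $\Pi$, $\bar B$ and $B'$.

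On this subspace, $\det(\bar B+\Delta+zB')$ has degree at most $32$. Its zeros are real and of modulus at least $2$, because $\pm B'\preceq\frac12(\bar B+\Delta)$. Fix the scalars of an $m$-step operator, and let $\mathcal X(z)$ be the result of using them with $B(z)$. By Cramer's rule and induction, all vectors computed from $v$ in the first $i$ steps have a common denominator that is a product of such determinants, and their numerators and this denominator have degree at most $32i$. Hence, for $f(z)=\langle\mathcal X(z)v,v\rangle$, both $zf$ and $z^2f$ belong to $\mathcal R_\ell$ with $\ell=32m+2$.

*A single problem.* Place $6\ell+1$ unit squares in a row with gaps of width $h$, and join neighbors by one cell at the bottom of each gap. This gives a polygon whose interior nodes are exactly those of the squares. Use the translate of $a_{z_l}$ on square $l$, and $a=1$ on the joining cells. Then $\Sigma$ is the direct sum of the $\Sigma(z_l)$, and any $m$-step operator $\mathcal X$ is the direct sum of the corresponding $\mathcal X(z_l)$.

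Let $\kappa_{\mathcal X}$ be the eigenvalue ratio in the theorem. After scaling $\mathcal X$, we have $\Sigma^{-1}\preceq\mathcal X\preceq\kappa_{\mathcal X}\Sigma^{-1}$. Since $z_{3\ell}=0$, (19) and (20) give

$$1\lesssim f(0)\le4\ell^2\|z^2f\|_\infty\le8\ell^2\max_lz_l^2f(z_l)\lesssim\ell^2\kappa_{\mathcal X}/k .$$

This is the assertion. $\square$

Thus $S_2$ attains the best worst-case order in $\alpha$ among $m$-step preconditioners with fixed $m$. Theorem 4 also shows that the uniform bound in Corollary 1 fails without some regularity assumption such as (10). The approximation $S_3$ escapes the lower bound by using the spatial coarse space.

## 5 Conclusions and outlook

For bounded, uniformly positive coefficients and lowest-order elements on quasi-uniform meshes, we have replaced the interval in (1) by $[\frac12,1+\varepsilon]$ and removed the restriction on $\alpha$, for both the steady and the unsteady problem. The price is two further forward-type solves per application, a sparse coarse system whose size is independent of the stochastic space, and a polylogarithmic number of set-up solves. Under the mean-square Lipschitz condition (10), changing a single shift in the preconditioner of [1] already gives an $\alpha$-independent bound.

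We have counted solves and have not proved that the coarse system can be solved in linear time. The constants in the set-up cost depend on $\varepsilon$ and on the contrast $a_{\max}/a_{\min}$, and we have not measured them numerically. A multilevel treatment of $W$, and the combination of (15) with low-rank truncation, remain to be studied.
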